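# Sharp Margin Thresholds for Computing the Best Good Local Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bakshi and Awasthi call a clustering a good local optimum if each point is closer to its center than to every point of every other cluster. An instance can have exponentially many such solutions, with very different costs. We ask when one can find a good local optimum as cheap as the best one that satisfies the condition with a multiplicative margin $\alpha$. In general metrics this is possible in polynomial time when $\alpha$ is at least the golden ratio $1.618\ldots$. In Euclidean space of any dimension it is possible when $\alpha$ exceeds the plastic number $1.324\ldots$. Both thresholds are exact, endpoints included. For all other margins the problem is NP-hard, and as hard to approximate as Smallest $m$-Edge Subgraph. We also determine the exact thresholds when the output must keep a prescribed part of the margin.

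## 1 Introduction

Most exact algorithms for clustering assume that the *global* optimum is well separated. Bakshi and Awasthi [3] proposed looking instead for a *good local optimum*, in which each point is closer to its own center than to anything outside its cluster. This property can be checked directly, and it does not refer to an optimum that we cannot compute.

Being good says little about cost, however. A single cluster containing all the data is always good, while the $k$-median optimum often is not. One would like a solution that is good and also cheap compared with the other good solutions. It is natural to expect this to be easier when the competing solutions are good with room to spare. This leads to our question:

*How good must a local optimum be before we can efficiently find a good local optimum that costs no more?*

Say that a clustering has margin $\alpha$ if each point is more than $\alpha$ times closer to its center than to any outside point. We compete with the cheapest clustering of margin $\alpha$, and require margin $\beta\le\alpha$ of the output. The number of clusters $k$ is part of the input. Unless P = NP, the tractable cases are exactly the following.

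| Space | Condition | Output is good ($\beta=1$) | No margin is lost ($\beta=\alpha$) |
|---|---|---|---|
| All metrics | $\alpha^2-\alpha\ge\beta$ | $\alpha\ge 1.618\ldots$ | $\alpha\ge2$ |
| Euclidean | $\alpha^3-\alpha>\beta$ | $\alpha>1.324\ldots$ | $\alpha>\sqrt2$ |

The transition is abrupt. On one side we lose nothing in cost. On the other side, under a hypothesis on the complexity of 3SAT, even an almost polynomial approximation ratio is impossible.

**Where the golden ratio comes from:** A cluster of margin $\alpha$ and radius $R$ contains the ball of radius $(\alpha-1)R$ around its center, so only an annulus is in doubt. Admitting one point may force us to admit another, and the hardness comes from implications that run in only one direction. If the two radii of the annulus differ by a factor of at most $\alpha$, every implication can be treated as mutual. The annulus then breaks into independent blocks. This happens when $\alpha-1\ge1/\alpha$.

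### 1.1 Related Work

Awasthi, Blum and Sheffet [2] introduced $\alpha$-center proximity, which compares a point's own center only with the other centers. Margin $\alpha$ implies $\alpha$-center proximity and is implied by $(\alpha+1)$-center proximity [2, 6]. The margin-1 property is also used in [4, 5]. Makarychev and Makarychev [12] (see also [1]) showed that it makes clusters connected in a minimum spanning tree. They used this to compute the global optimum under 2-center proximity. Below 2, that problem is NP-hard for $k$-median [8]. We use their connectivity lemma.

Less is known when the well separated clustering is not the optimum. The tree of Balcan and Liang [6] contains every $(1+\sqrt2)$-center proximal clustering as a pruning, as noted in [7]. Clusters of margin at least 2 are balls, so listing balls as in [5] and partitioning the spanning tree settles our problem for $\alpha\ge2$. We know of no earlier method that handles smaller margins with $k$ in the input.

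The closest formulation is that of Deshpande, Louis and Singh [10]. They minimize the Euclidean $k$-means cost over balanced center proximal clusterings, with centroids as centers, in time exponential in $k$. Daniely, Linial and Saks [9] find clusterings separated in average distance when each cluster holds a constant fraction of the data. The algorithms of [3] assume that half the points of each cluster behave like centers (their Property 2.1), and the authors ask whether this can be relaxed. Our algorithms are polynomial in $k$ and need neither balance nor center-like points.

## 2 Notation and Preliminaries

An instance is a metric space $(S,d)$ on $n$ points. A *cluster* is a set $C\subseteq S$ with a designated center $c\in C$. A *clustering* is a partition of $S$ into clusters. Its cost is
$$\Phi=\sum_{(C,c)}\ \sum_{p\in C}w(p,c),$$
where the table $w$ is part of the input. The choices $w=d$ and $w=d^2$ give $k$-median and $k$-means with centers in the data.

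**Definition 2.1 (Margin).** A cluster $(C,c)$ is *$\alpha$-stable* if
$$\alpha\, d(p,c)<d(p,q)\qquad\text{for all }p\in C,\ q\notin C.$$
A clustering is *$\alpha$-good* if all its clusters are $\alpha$-stable.

For $\alpha=1$ this is the condition of [3]. It makes the clustering the Voronoi partition of its centers, which is the sense in which [3] calls it a local optimum. Let $\mathrm{OPT}_\alpha(k)$ be the least cost of an $\alpha$-good clustering with at most $k$ clusters. It always exists, because $S$ itself is $\alpha$-stable.

**Definition 2.2 ($(\alpha,\beta)$-Clustering).** Given $(S,d)$, $w$ and $k$, output a $\beta$-good clustering with at most $k$ clusters and cost at most $\mathrm{OPT}_\alpha(k)$. An *$f$-approximation* may have cost up to $f\cdot\mathrm{OPT}_\alpha(k)$.

Throughout, $1\le\beta\le\alpha$ are fixed real algebraic numbers and $\tau=\beta/\alpha$. Running times count arithmetic operations and comparisons. They are polynomial in the bit model when the costs and squared distances are rational. Our main results are the following.

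**Theorem 2.1.** *If $\alpha^2-\alpha\ge\beta$, then $(\alpha,\beta)$-Clustering can be solved in every metric in time $O(n^4k^2)$.*

**Theorem 2.2.** *If $\alpha^3-\alpha>\beta$, then $(\alpha,\beta)$-Clustering can be solved for Euclidean distances, in any dimension, in time $n^{2m+O(1)}$, where*
$$m=\left\lceil\frac{\alpha^3\beta}{(\alpha+\beta)(\alpha^3-\alpha-\beta)}\right\rceil .$$

Both algorithms also handle the two settings of [3]. We may require exactly $k$ clusters, or a minimum cluster size $r$, or both. If some $\alpha$-good clustering meets the requirements, the output meets them and costs no more than any such clustering. When $k$ is unknown, we allow up to $n$ clusters.

For the lower bound, recall Smallest $m$-Edge Subgraph (SmES). Given a graph and a target number of edges, the goal is to find the fewest vertices that span at least that many edges. Manurangsi's *Almost-ETH* states that for every $\delta>0$, 3SAT on $N$ variables has no $O(2^{N^{1-\delta}})$ time algorithm. Under it, for every $\epsilon>0$, SmES on $N$ vertices has no polynomial time $2^{(\log N)^{1-\epsilon}}$-approximation [13, Corollary 2].

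**Theorem 2.3.** *Consider general metrics with $\alpha^2-\alpha<\beta$, or Euclidean instances with $\alpha^3-\alpha\le\beta$. Then $(\alpha,\beta)$-Clustering is NP-hard for both the $k$-median and the $k$-means cost. Moreover, a polynomial time reduction turns any $f$-approximation for it into a $2f$-approximation for SmES. Under Almost-ETH it therefore has no polynomial time $2^{(\log n)^{1-\epsilon}}$-approximation, for any $\epsilon>0$.*

The next three sections prove these theorems in order.

## 3 Algorithm and Analysis for Theorem 2.1

When a center $c$ is understood, we write $\|p\|=d(p,c)$. We draw an arc $p\to q$ if $d(p,q)\le\beta\|p\|$. A set containing $c$ is $\beta$-stable with center $c$ exactly when no arc leaves it. The algorithm uses two further notions.

**Definition 3.1 (Bracket).** A *bracket* is a center $c$ and a partition $S=I\cup A\cup O$, with $c\in I$, such that $\beta\|p\|\le\alpha\|q\|$ for all $p,q\in A$. The sets $A$ and $O$ may be empty. The bracket *encloses* the cluster $(C,c)$ if $I\subseteq C\subseteq I\cup A$.

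**Definition 3.2 (Menu).** A *menu* consists of a center $c$, a core $K\ni c$ and blocks $B_1,\dots,B_a$. The core and blocks are pairwise disjoint, and $K\cup\bigcup_{j\in J}B_j$ must be $\beta$-stable with center $c$ for every $J\subseteq\{1,\dots,a\}$. The menu *offers* these $2^a$ clusters.

The algorithm lists brackets that together enclose all $\alpha$-stable clusters. It converts them into menus, and then optimizes over everything that the menus offer.

**Algorithm 1: Main**

1. For all $c,z\in S$, set $R=d(z,c)$ and form the bracket with center $c$ given by
$$I=\{p:\|p\|\le\tau R\},\quad A=\{p:\tau R<\|p\|\le R\},\quad O=\{p:\|p\|>R\}.$$
2. Apply BuildMenu to each bracket.
3. Return the cheapest clustering into at most $k$ offered clusters (Lemma 3.4).

**Algorithm 2: BuildMenu$(c,I,A,O)$**

1. Let $H$ be the undirected graph on $A$ that joins $p$ and $q$ if $p\to q$ or $q\to p$.
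2. Call a component of $H$ *forced* if it receives an arc from $I$, and *barred* if it sends an arc to $O$.
3. If an arc goes from $I$ to $O$, or some component is both forced and barred, return nothing.
4. Otherwise, the core is $I$ together with the forced components. The blocks are the components that are neither forced nor barred.

### 3.1 Analysis

Only the first lemma uses the assumption of Theorem 2.1.

**Lemma 3.1.** *If $\alpha^2-\alpha\ge\beta$, every $\alpha$-stable cluster is enclosed by a bracket from Step 1 of Algorithm 1.*

*Proof.* The listed partitions are brackets, since $\beta\|p\|\le\beta R=\alpha\tau R<\alpha\|q\|$ for $p,q\in A$. Given an $\alpha$-stable $(C,c)$, let $z$ be a point of $C$ farthest from $c$. Then $C\subseteq I\cup A$. Every $q\notin C$ satisfies
$$\|q\|\ge d(z,q)-R>(\alpha-1)R\ge\tau R,$$
so $I\subseteq C$. □

**Lemma 3.2.** *Whatever BuildMenu returns is a menu. If the bracket encloses an $\alpha$-stable cluster $(C,c)$, then BuildMenu returns a menu that offers it.*

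*Proof.* Suppose the test in Step 3 is passed. An arc from $I$ ends in $I$ or in a forced component. An arc from a component that is not barred ends in $I$ or in the same component. Hence no arc leaves the union of the core with any set of blocks.

Now let $(C,c)$ be $\alpha$-stable and enclosed. For $p\in A\cap C$ and $q\in A\setminus C$,
$$d(p,q)>\alpha\|p\|\ge\beta\max(\|p\|,\|q\|).$$
So $p$ and $q$ are not adjacent in $H$, and $C$ is the union of $I$ with some components of $H$. No arc leaves $C$. Therefore no arc goes from $I$ to $O$, every forced component lies in $C$, and no barred component does. The test is passed and $C$ is offered. □

It remains to fit offered clusters together into a partition. Fix a rooted minimum spanning tree $T$ of $(S,d)$. The next lemma and its proof are from [12, Lemma 4.1].

**Lemma 3.3.** *Every 1-stable cluster $(C,c)$ is connected in $T$.*

*Proof.* Let $p\in C\setminus\{c\}$, and let $p'$ follow $p$ on the tree path to $c$. Minimality of $T$ gives $d(p,p')\le d(p,c)$, so $p'\in C$. By induction the whole path lies in $C$. □

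**Lemma 3.4.** *Given a list of menus and integers $k$ and $r$, we can find for every $\ell\le k$ a cheapest clustering into exactly $\ell$ offered clusters of size at least $r$, or report that none exists. The time is $O(n^2k^2)$ per menu.*

*Proof.* Let $T_v$ be the set of descendants of $v$, including $v$. The *top* of a connected set is its vertex nearest the root. For any set $X$, let $\partial X$ be the set of vertices outside $X$ whose parent is in $X$.

In a menu, $K$ and each $K\cup B_j$ are connected by Lemma 3.3. So no tree edge joins two different blocks, since it would close a cycle through $K$.

We may assume that no block contains the parent of the top of $K$. If $B_j$ does, replace the menu by two menus, one with $B_j$ deleted and one with $B_j$ added to the core. In the second menu the new top lies in $B_j$, so its parent is in no remaining block. After this change, all clusters offered by a menu have the same top $v$ as its core.

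Put $U_j=\partial K\cap B_j$ and $U_0=\partial K\setminus\bigcup_jB_j$. A vertex of $\partial B_j$ lies in no block. It is also outside $K$, because $v$ is the only vertex of $K$ that can have its parent outside $K$. Thus for $C=K\cup\bigcup_{j\in J}B_j$ we have the disjoint unions
$$\partial C=U_0\cup\bigcup_{j\notin J}U_j\cup\bigcup_{j\in J}\partial B_j,\qquad T_v\setminus C=\bigcup_{u\in\partial C}T_u. \tag{1}$$

Let $F_v(\ell)$ be the least cost of partitioning $T_v$ into $\ell$ offered clusters of size at least $r$. Infeasible entries are $\infty$. For a set $U$, let $F_U(\ell)$ be the minimum of $\sum_{u\in U}F_u(\ell_u)$ subject to $\sum_u\ell_u=\ell$. This table takes time $O(|U|k^2)$ to compute.

We process the vertices from the leaves up. For a menu with top $v$ and center $c$, write $w(X)=\sum_{p\in X}w(p,c)$. Set $G_0(\ell,s)=w(K)+F_{U_0}(\ell-1)$ if $s=|K|$, and $\infty$ otherwise. For $j=1,\dots,a$, set
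$$G_j(\ell,s)=\min_{0\le i\le\ell}\min\Big\{G_{j-1}(\ell-i,s)+F_{U_j}(i),\ \ G_{j-1}(\ell-i,s-|B_j|)+w(B_j)+F_{\partial B_j}(i)\Big\}.$$
The two terms correspond to omitting and including $B_j$, and $s$ records the size of the cluster containing $v$.

In any partition of $T_v$ into offered clusters, the cluster $C$ containing $v$ has top $v$. Every other cluster is connected, so it lies within one $T_u$ with $u\in\partial C$. By (1), $F_v(\ell)$ is therefore the minimum of $G_a(\ell,s)$ over all menus with top $v$ and all $s\ge r$. The answer is read at the root and recovered by backtracking. Each menu has $O(n^2k)$ entries, and each entry takes time $O(k)$. □

*Proof of Theorem 2.1.* By Lemmas 3.1 and 3.2, every $\alpha$-stable cluster is offered and every offered cluster is $\beta$-stable. So Lemma 3.4 optimizes over a family of $\beta$-good clusterings that includes all the $\alpha$-good ones. There are $O(n^2)$ menus, each built in time $O(n^2)$. □

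## 4 Algorithm and Analysis for Theorem 2.2

Only the list of brackets changes. We guess a few far points $Y$ inside the cluster and a few near points $Z$ outside it. Stability then decides many other points. We show that in Euclidean space the undecided points lie in a thin annulus.

**Algorithm 3: EuclideanBrackets**

For every $c\in S$ and all $Y,Z\subseteq S\setminus\{c\}$ of size at most $m$:

1. Let $R^+=\min_{y\in Y}\|y\|$ if $|Y|=m$, and $R^+=0$ otherwise.
2. Let $R^-=\max_{z\in Z}\|z\|$ if $|Z|=m$, and $R^-=\infty$ otherwise.
3. Let $I_0=\{c\}\cup\{q:d(y,q)\le\alpha\|y\|\text{ for some }y\in Y\}$.
4. Let $O_0=\{p:d(p,z)\le\alpha\|p\|\text{ for some }z\in Z\}$, and let $X=S\setminus(I_0\cup O_0)$.
5. Set $I=I_0\cup\{p\in X:\|p\|<R^-\}$, $A=\{p\in X:R^-\le\|p\|\le R^+\}$ and $O=S\setminus(I\cup A)$.
6. Keep $(c,I,A,O)$ if it is a bracket.

### 4.1 Analysis

Place the origin at $c$. Call two nonzero vectors *separated* if $\|u-v\|>\alpha\max(\|u\|,\|v\|)$. The next lemma adapts the averaging argument for spherical codes [14] to two scales.

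**Lemma 4.1.** *Let $\alpha^3-\alpha>\beta$, and let $m$ be as in Theorem 2.2. There are no pairwise separated vectors $y_1,\dots,y_m,z_1,\dots,z_m$ with $\|z_j\|\le\tau\|y_i\|$ for all $i,j$.*

*Proof.* Suppose $u$ and $v$ are separated, make an angle $\theta$, and have $\|v\|=t\|u\|$ with $0<t\le1$. Then $1+t^2-2t\cos\theta>\alpha^2$, that is,
$$2\cos\theta<\psi(t):=t-\frac{\alpha^2-1}{t}.$$
The function $\psi$ is increasing. If the vectors exist, each of the $m(m-1)$ unordered pairs of the same type has $2\cos\theta<\psi(1)=2-\alpha^2$. Each of the $m^2$ mixed pairs has $2\cos\theta<\psi(\tau)$. The sum of the $2m$ normalized vectors has nonnegative squared length, so
$$0<2m+m(m-1)\psi(1)+m^2\psi(\tau)=m\alpha^2-m^2\,\frac{(1+\tau)(\alpha^3-\alpha-\beta)}{\beta}.$$
Hence $m<\alpha^3\beta/\big((\alpha+\beta)(\alpha^3-\alpha-\beta)\big)$, contradicting the choice of $m$. □

**Lemma 4.2.** *Every $\alpha$-stable cluster $(C,c)$ is enclosed by a bracket from Algorithm 3.*

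*Proof.* Scan $C\setminus\{c\}$ in order of nonincreasing norm. Add a point to $Y$ if it is separated from all points already in $Y$, and stop if $|Y|$ reaches $m$. Build $Z$ in the same way from $S\setminus C$, scanning in order of nondecreasing norm. Stability gives $I_0\subseteq C$ and $O_0\cap C=\emptyset$.

Let $p\in C$ have $\|p\|>R^+$. Then $p$ was scanned. Either $p\in Y$, or $p$ is not separated from some $y\in Y$ with $\|y\|\ge\|p\|$. In both cases $p\in I_0$. Hence $C\subseteq I\cup A$.

Let $p\notin C$ have $\|p\|<R^-$. Again $p$ was scanned. Either $p\in Z$, or $p$ is not separated from some $z\in Z$ with $\|z\|\le\|p\|$. In both cases $p\in O_0$. Hence $I\subseteq C$.

It remains to check that we have a bracket. If $|Y|<m$ or $|Z|<m$, then $A$ is empty. Otherwise, suppose that $R^-<\tau R^+$. For $y\in Y$ and $z\in Z$, stability gives $d(y,z)>\alpha\|y\|=\alpha\max(\|y\|,\|z\|)$. So all $2m$ points are pairwise separated, contradicting Lemma 4.1. Therefore $\beta\|p\|\le\beta R^+\le\alpha R^-\le\alpha\|q\|$ for all $p,q\in A$. □

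*Proof of Theorem 2.2.* Run Algorithm 1 with the $O(n^{2m+1})$ brackets of Algorithm 3 in place of Step 1, and apply Lemmas 4.2, 3.2 and 3.4. □

In a fixed dimension $D$ no threshold is needed. Separated vectors make angles above $60^\circ$, so at most $3^D$ of them are pairwise separated. With $m=3^D+1$, the proof of Lemma 4.2 works for all $\alpha\ge\beta\ge1$.

## 5 Reduction and Analysis for Theorem 2.3

Let $(V,E)$ be a graph, and let $h$ be the target number of edges, with $1\le h\le|E|$. The combinatorial core of the reduction is the familiar one from partially ordered knapsack [11]: choosing an edge forces its endpoints. The work lies in realizing these implications geometrically for every margin up to the threshold.

Put $M=|E|$ and $M'=M|V|+1$. The *base space* consists of a hub $o$ and $N=|V|+|E|$ disjoint sets called *petals*:

- an *inner* petal of $M$ points for each vertex;
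- an *outer* petal of $M'$ points for each edge.

The petals of an edge and of one of its endpoints are *incident*. Any other two distinct petals are *unrelated*. For each incident pair we *match* one point from each of the two petals, using no point twice.

### 5.1 Analysis

**Lemma 5.1.** *In either case of Theorem 2.3, we can construct in polynomial time rationals $1\le b\le\beta$ and $\alpha<\gamma\le2$, and a metric $d$ on the base space, with the properties below. In the second case $d$ is Euclidean. Put $R=\gamma/b$. The norm $\|x\|=d(x,o)$ is $1$ for inner points and $R$ for outer points. For distinct $x,y\ne o$:*

*(a) in the same petal, $d(x,y)=\|x\|$;*

*(b) in incident petals, $d(x,y)\ge\gamma$, with equality for matched points;*

*(c) in unrelated petals, $d(x,y)\ge\gamma\max(\|x\|,\|y\|)$.*

*Proof.* **Case 1: general metrics.** Since $\alpha^2-\alpha<\beta$, we can choose rationals $b\in[1,\beta]$ and $\gamma>\alpha$ with $\gamma^2-\gamma\le b$. Then $R>1$ and $\gamma\le1+1/R<2$. Define $d$ by equality in (a), (b) and (c).

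All distances between distinct points are at least 1. Those not involving an outer point are at most 2, so they are at most the sum of the other two sides of any triangle. Those involving an outer point lie in $[R,R+1]$. So if $x$ is outer and $x,y,z$ are distinct, then $d(x,y)\le R+1\le d(x,z)+d(z,y)$. Thus $d$ is a metric.

**Case 2: Euclidean space.** Here $\alpha^2\le1+\tau\le2$. Let $\delta=1/(24N)$, and choose a rational $\gamma\in[\alpha+\delta/2,\alpha+\delta]$. Take $b=1$ if $\beta\le1+2\delta$, and otherwise take a rational $b\in[\beta-2\delta,\beta-\delta]$. Let $t=b/\gamma=1/R$, so that $1/2<t<1$. We claim that
$$b^2\le1+t\qquad\text{and}\qquad\gamma^2\le1+t+\frac1{4N}. \tag{2}$$
Write $\Delta=\beta-b\le2\delta$. We have $\tau-t=\Delta/\alpha+b(\gamma-\alpha)/(\alpha\gamma)\le\Delta+\delta$, so $1+t\ge\alpha^2-\Delta-\delta$. The first inequality in (2) is trivial for $b=1$. Otherwise $\Delta\ge\delta$, and $b^2\le\beta^2-2\Delta\le\alpha^2-\Delta-\delta$. For the second inequality, $\gamma^2\le\alpha^2+3\delta\le1+t+6\delta$.

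Let $\sigma\in\{\pm1\}^N$ be $+1$ on outer petals and $-1$ on inner petals. Let $\Lambda$ be the 0/1 matrix of unrelated pairs of petals, and put
$$\Gamma=(1-t)\,\sigma\sigma^{\mathsf T}+t\,\mathrm{Id}-\frac{\Lambda}{2N}.$$
This matrix has unit diagonal. It is positive semidefinite, because $\Lambda$ has spectral norm at most $N$ and $t>1/2$. So it is the Gram matrix of unit vectors $g_P$, one for each petal $P$.

Let $\mu=R(1+t-b^2)=1+R-b^2R$. By (2) and $b\ge1$, we have $0\le\mu\le1$. For the points $x\ne o$, take unit vectors $u_x$ orthogonal to all the $g_P$, with $\langle u_x,u_y\rangle=\mu$ for matched pairs and $0$ for other distinct pairs. Place $o$ at the origin, and place $x\in P$ at $\|x\|(g_P+u_x)/\sqrt2$. For distinct $x\in P$ and $y\in Q$,
$$d(x,y)^2=\|x\|^2+\|y\|^2-\|x\|\|y\|\big(\Gamma_{PQ}+\langle u_x,u_y\rangle\big).$$
This gives the following values, where the last two rows use (2).

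| Position of $x$ and $y$ | $d(x,y)^2$ |
|---|---|
| Same petal | $\lVert x\rVert^2$ |
| Matched | $R^2+R-R\mu=\gamma^2$ |
| Incident petals, not matched | $R^2+R=\gamma^2+R\mu\ge\gamma^2$ |
| Unrelated, both inner or both outer | $\lVert x\rVert^2\big(1+t+\frac1{2N}\big)\ge\gamma^2\lVert x\rVert^2$ |
| Unrelated, one inner and one outer | $R^2\big(1+t+\frac t{2N}\big)\ge\gamma^2R^2$ |

The Gram matrix of the points is rational. Rational coordinates follow from its $LDL^{\mathsf T}$ factorization, after using binary expansion to write each diagonal entry as a sum of polynomially many rational squares. □

For a subgraph $(V',E')$, let $C(V',E')$ consist of $o$ and the petals of $V'$ and $E'$. Let $\mathcal P(V',E')$ be the partition of the base space into $C(V',E')$ and singletons.

**Lemma 5.2.** *For every subgraph, $d(x,y)\ge\gamma\|x\|$ whenever $x\in C(V',E')$ and $y\notin C(V',E')$. Conversely, the partition of every $\beta$-good clustering of the base space is $\mathcal P(V',E')$ for some subgraph.*

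*Proof.* For the first claim we may assume $x\neq o$. Then $x$ and $y$ lie in different petals. If these are unrelated, use (c). If they are incident, then $x$ is inner, because $V'$ contains the endpoints of $E'$. Then (b) applies.

For the converse, note that $d(x,y)\ge\max(\|x\|,\|y\|)$ for all distinct $x,y$. Suppose a cluster avoiding $o$ had a point $x$ other than its center $c$. Then $d(x,o)\le d(x,c)$ would contradict stability. So all clusters are singletons, except possibly the cluster $(C,c)$ containing $o$. There are three cases.

- If $c=o$, then (a) shows that $C$ contains every petal it meets. An outer point $x$ is at distance $\gamma=b\|x\|\le\beta\|x\|$ from its matched partner. So the petal of an edge brings in the petals of both endpoints.
- If $c$ is inner, stability at $o$ puts all inner points in $C$. An outer $x\in C$ has $d(x,c)\ge R$, so its whole petal is in $C$.
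- If $c$ is outer, stability at $o$ puts every point in $C$.

In each case $C=C(V',E')$ for a subgraph. □

The number of parts of $\mathcal P(V',E')$ is
$$\big(1+M(|V|-|V'|)\big)+M'\,(M-|E'|), \tag{3}$$
and the first term lies between $1$ and $M'$. Set $k=M'(M-h+1)$. Then $\mathcal P(V',E')$ has at most $k$ parts exactly when $|E'|\ge h$.

To make vertices expensive, we replace each base point $x$ by a *cloud* of points $(x,j)$, for $0\le j<L_x$. The sizes are as follows.

- Outer clouds have size $L=3k+1$.
- Inner clouds have size $W=4M'L+1$.
- The hub cloud is five times as large as all other clouds together.

The total number $n$ of points is polynomial in $|V|$. Give $(x,j)$ the *offset* $e_j+e_{(j+1)\bmod L_x}$, where the $e_i$ are standard basis vectors shared by all clouds. Fix a rational $\eta>0$ of polynomial bit length with $\eta\le1/(40n)$ and $4\eta<1/\alpha-1/\gamma$.

For points over $x$ and $y$ with offsets $\omega$ and $\omega'$, define the distance in the general and the Euclidean case, respectively, by
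$$\tilde d=d(x,y)+\eta\|\omega-\omega'\|_1\qquad\text{and}\qquad\tilde d=\sqrt{d(x,y)^2+\eta^2\|\omega-\omega'\|_2^2}.$$
In both cases $d\le\tilde d\le d+4\eta$, and $\tilde d=d$ exactly when the offsets agree. Within a cloud, cyclically consecutive points are strictly closer than all other pairs. The *lift* of a base partition replaces each point by its cloud.

**Lemma 5.3.** *For every subgraph, the lift of $\mathcal P(V',E')$ is $\alpha$-good and costs less than $MW(|V'|+1)$. The center of the cluster over $C(V',E')$ may be any point of the hub cloud, and the other centers are arbitrary.*

*Proof.* Let $p$ have center $\tilde c$, and let $q$ be outside its cluster. Let $x,c,y$ be the base points of $p,\tilde c,q$. By Lemma 5.2, or because $x=c$, we have $d(x,y)\ge\max(1,\gamma\,d(x,c))$. Hence
$$\tilde d(p,\tilde c)\le d(x,c)+4\eta\le(1/\gamma+4\eta)\,d(x,y)<\tilde d(p,q)/\alpha .$$
Since $d(x,c)\le2$, the offsets add at most $20\eta$ to the cost of a point under either objective. The total cost is at most $MW|V'|+4MM'L+1/2$, which is less than $MW(|V'|+1)$. □

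**Lemma 5.4.** *Every $\beta$-good clustering with at most $k$ clusters is the lift of some $\mathcal P(V',E')$ with $|E'|\ge h$. Its cost is at least $MW|V'|$.*

*Proof.* We first show that no cloud is split. A cloud has more than $3k$ points, so some cluster contains four of them. If its center is outside the cloud, stability brings in the whole cloud, whose diameter is less than 1. If its center is in the cloud, one of the four points is neither the center nor a cyclic neighbor of it. Any such point brings in both of its own neighbors. Repeating this around the cycle again brings in the whole cloud.

We thus obtain a clustering of the base space, and we claim it is $\beta$-good. Otherwise there are a cluster with center $(c,i)$, a base point $x$ inside it and a base point $y$ outside it, such that $d(x,y)\le\beta d(x,c)$. The offsets of indices $0$ and $1$ are the same in all clouds. Choose $j\in\{0,1\}$ whose offset differs from that of $(c,i)$. Then
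$$\tilde d\big((x,j),(y,j)\big)=d(x,y)\le\beta\,d(x,c)<\beta\,\tilde d\big((x,j),(c,i)\big),$$
a contradiction. Lemma 5.2 and (3) now give the first statement.

If the center of the cluster containing the hub cloud lies in that cloud, then each of the cluster's $MW|V'|$ inner points pays at least 1. Otherwise every point of the hub cloud pays at least 1, and there are more than $MW|V'|$ of them. □

*Proof of Theorem 2.3.* Let $s^*\ge1$ be the optimum of the SmES instance. Lemma 5.3 gives $\mathrm{OPT}_\alpha(k)<MW(s^*+1)$. By Lemma 5.4, an $f$-approximation yields a set $V'$ that spans at least $h$ edges and has
$$|V'|<f\,(s^*+1)\le2fs^*.$$
For $f=1$ we get $|V'|=s^*$. With $h=\binom s2$, this decides whether the graph has an $s$-clique, which proves NP-hardness. The last claim follows from [13, Corollary 2] applied with $\epsilon/2$, since $\log n=O(\log|V|)$. □

The hardness does not rest on ties, because the proof of Lemma 5.4 uses only the non-strict form of Definition 2.1. Nor does it rest on poorly chosen centers. The size of the hub cloud ensures that the cost-minimizing center of the cluster over $C(V',E')$ lies in that cloud.

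## 6 Limitations of prior work

*Hierarchies and lists of candidates.* Take a hub at distance 1 from $n-1$ leaves, which are at distance 2 from each other. For $\alpha<2$, every set containing the hub is $\alpha$-stable. Orthonormal leaves give a Euclidean example for $\alpha<\sqrt2$. Thus, inside our tractable ranges, the stable clusters can be exponentially many and far from laminar. No tree as in [3, 6], and no polynomial list of clusters, contains them all. A single menu offers all those centered at the hub.

*Partitioning the spanning tree.* The dynamic program of [12] finds the cheapest partition into subtrees, which need not be good. Take the points $1,2,\dots,\ell$ and $3\ell$ on a line, with the 2-median cost. Isolating $3\ell$ gives a 2-good clustering. For large $\ell$, the program instead cuts the segment near its middle. A point beside the cut is then at distance 1 from the other cluster and about $\ell/4$ from its center.

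*Center-like points do not replace a margin.* In Lemma 5.3, more than half of each cluster lies in the cloud of its center, and every point of that cloud is a valid center. These clusterings therefore satisfy Property 2.1 of [3]. Now take $h=\binom s2$. By (3), a lift has exactly $1+M(|V|-s)+M'(M-h)$ clusters if and only if $(V',E')$ is an $s$-clique. So our thresholds also govern finding a good clustering with a prescribed number of clusters. Unless P = NP, Theorem 2.2 of [3] cannot hold for arbitrary good clusterings. The case in which the good clustering is the unique global optimum is unaffected, and is covered by [12].

## 7 Conclusion and Future Work

We determined how much margin is needed to compete efficiently with the best good local optimum, for every margin demanded of the output. The golden ratio and the plastic number mark where one-way implications between points can no longer encode a hard problem.

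Several questions remain. The exponent in Theorem 2.2 grows as $\alpha$ approaches the threshold, and we do not know whether it must. Our algorithms choose centers from the data, and do not guarantee that each output center minimizes the cost of its own cluster. Requiring this, or using centroids, may lead to different thresholds. It would also be interesting to find the thresholds in other $\ell_p$ spaces.
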